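# Community-Adaptive Group Thresholding: Minimax Rates for Gaussian Graphical Models with Hidden Communities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much hidden communities help in estimating the concentration matrix of a Gaussian graphical model with $p$ nodes and $s$ edges from $n$ observations. Let the communities have sizes $p_k$, with $s_{kl}$ edges between communities $k$ and $l$, and put $H=\sum_{k\le l}s_{kl}\log(ep_kp_l/s_{kl})$. For bounded eigenvalues, communities of polynomial size and any pattern of edge counts, the minimax squared Frobenius error is of order $(p+H)/n$, once $n$ exceeds $(\log p)^2$ and the largest share of $H$ per node. The rate is attained without knowing the communities, their number or the edge counts, and without a condition on signal strength. Our estimator selects small complete bipartite groups of edges. In time $p^{O(r)}$ it reaches the rate up to a term $s\log p/(rn)$, so quasi-polynomial time is enough to attain it. For large communities polynomial time is enough. This improves the bound stated for the community-based group graphical lasso, and the best possible bound based on sparsity alone, by a factor of up to $\log p$.

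**Keywords:** community detection; graphical model; group selection; minimax rate

## 1. Introduction

In a Gaussian graphical model the edges are the non-zero off-diagonal entries of the concentration matrix $\Theta_0$. The nodes often fall into communities, such as functional systems of the brain, and the density of edges varies from one pair of communities to another. One expects this structure to make $\Theta_0$ easier to estimate, even when the communities are not observed.

Pircalabelu and Claeskens (2020) introduced the community-based group graphical lasso (ComGGL) for this purpose. For $K$ communities with membership matrix $Z$, their main result (their Proposition 1) states that there are estimators with

$$
\max\big(\|\hat\Theta-\Theta_0\|_F^2,\ \|\hat X-ZZ^\top\|_F^2\big)=O_p\Big(\max\Big\{\frac{(p+s)\log p}{n},\ \frac{p^2}{nK}-\frac pn\Big\}\Big). \tag{1}
$$

Their conditions include bounded community sizes, a lower bound on the non-zero entries within communities, and $(p+s)(\log p)^\zeta=O(n)$ for some $\zeta>1$. The right side of (1) is never below the rate $(p+s)\log p/n$ of the ordinary graphical lasso (Rothman et al., 2008; Lam and Fan, 2009). It therefore shows no gain from the communities.

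We show that there is a gain and find its order. The right side of (1) can be replaced, for $\Theta_0$, by $(p+H)/n$, where $H$ is the block entropy defined in the abstract. This holds for $n\ge(\log p)^2$, simultaneously for all partitions into sets of at least $p^\alpha$ nodes, for any fixed $\alpha>0$. The communities may have unequal sizes, may be sparse, and may have more edges between them than within them. We prove a matching lower bound that holds even when the partition is known.

Section 2 describes the model and the method, and Section 3 relates them to earlier work. Section 4 gives the algorithm. The upper and lower bounds are in Section 5, and Section 6 treats the labels. Section 7 discusses extensions and limitations. All proofs are in Appendix A.

## 2. Model and Estimation Method

Let $Y_1,\dots,Y_n$ be independent $N(0,\Sigma_0)$ vectors in $\mathbb R^p$ and let $\Theta_0=\Sigma_0^{-1}$. The adjacency matrix of a symmetric matrix is the indicator of its non-zero off-diagonal entries. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $\langle\cdot,\cdot\rangle$ for the trace inner product and $\circ$ for the entrywise product. The signs $\le$ and $\ge$ between matrices are entrywise.

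Consider a partition of the nodes into communities $\mathcal C_1,\dots,\mathcal C_K$ of sizes $p_k$, and put $m=\min_kp_k$. Let $s_{kl}=s_{lk}$ count the edges with one end in $\mathcal C_k$ and the other in $\mathcal C_l$, so that $s=\sum_{k\le l}s_{kl}$. The *block entropy* is

$$
H=\sum_{k\le l}s_{kl}\log\frac{e\,p_kp_l}{s_{kl}},
$$

where terms with $s_{kl}=0$ are zero. Up to $O(s)$, this is the logarithm of the number of graphs with these counts, a familiar quantity for block models (Peixoto, 2012). The log-sum inequality gives

$$
s\le H\le s\log(ep^2/s).
$$

The method alternates between a gradient step on the likelihood and a selection of edges under a budget. The budget is measured by a *price*. Let $\mathbb W$ be the cone of symmetric matrices with non-negative entries and zero diagonal. A price is a function on $\mathbb W$ that is entrywise non-decreasing, positively homogeneous and subadditive. We use two prices.

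**The group price.** A *group* $g$ of order $j_g=j$ consists of all $j^2$ edges between two disjoint sets of $j$ nodes. Let $A_g$ be its adjacency matrix. For an integer $1\le r\le\lceil\log p\rceil$ put

$$
\mathcal P_r(W)=\log p\cdot\min\Big\{\sum_g j_gx_g:\ x_g\ge0,\ W\le\sum_gx_gA_g\Big\},
$$

where the sums run over all groups of order at most $r$. An edge bought alone costs $\log p$. An edge bought in a group of order $j$ costs $(\log p)/j$.

**The low-rank price.** With $\nu=\sqrt{p\log p}+p/n$, put

$$
\mathcal P_*(W)=\inf\Big\{\sum_{a,b}U_{ab}\log\frac{eU_{ab}}{Q_{ab}}+\nu\|Q\|_*:\ U\ge W,\ U\ge Q\ge0\Big\}. \tag{2}
$$

Here $U$ and $Q$ range over real $p\times p$ matrices. A summand is $0$ if $U_{ab}=0$, and is $\infty$ if $U_{ab}>Q_{ab}=0$. The matrix $Q$ plays the role of a matrix of edge probabilities. The objective in (2) is jointly convex and positively homogeneous, so $\mathcal P_*$ is a price.

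Neither price refers to a partition. The communities enter only in the analysis, because a dense block of edges necessarily contains large groups and is therefore cheap.

## 3. A Note on the Relation to Existing Literature

We take the rate (1) as a benchmark, but we use neither the ComGGL objective nor its analysis. There are two reasons.

First, that objective contains the term $\lambda_{n3}\operatorname{tr}(X\Theta)$ with $X_{aa}=1$, and (1) is stated for $\lambda_{n3}=1$. Differentiating in $\Theta_{aa}$ shows that every local minimizer satisfies $(\hat\Theta^{-1})_{aa}=S_{aa}+1$, where $S$ is the empirical covariance. Such a minimizer is not consistent.

Second, the conditions for (1) do not determine $Z$ from $\Theta_0$. If all non-zero entries exceed the required lower bound, the conditions hold equally for every partition with the same sizes. A guarantee for $\hat X$ needs an identifiability condition, which we supply in Section 6.

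Cai et al. (2016) obtain minimax rates for concentration matrices with sparse rows and no community structure. For block diagonal matrices, Tan et al. (2015) cluster first and then estimate each block. Devijver and Gallopin (2018) prove an oracle-type inequality in Hellinger distance whose penalty carries a logarithmic factor. Broto et al. (2019) attain the rate of a known partition for blocks of bounded size under a separation condition. These block diagonal models have no edges between communities.

Such edges are allowed by Ambroise et al. (2009), who put a latent block model on the graph, and by Tarzanagh et al. (2021), who prove consistency for a trace penalty with fairness constraints. Shi et al. (2024) study a sparse matrix plus low-rank diagonal blocks under an irrepresentability condition. To our knowledge, neither the rate $(p+H)/n$ nor the trade-off with running time has been obtained before.

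Several of our tools are borrowed:

- Measuring structured sparsity by a code length follows Huang et al. (2011), and fractional covers as penalties appear in Obozinski and Bach (2012).
- Iterative thresholding with an enlarged budget is due to Jain et al. (2014). Jain et al. (2016) extend it to overlapping groups, and our Proposition 1 is a fractional version of this argument.
- The decomposition in Lemma 2(i) is of the kind introduced by Chung et al. (1983) and by Feder and Motwani (1995). It rests on the counting argument of Kővári et al. (1954).
- Searching for small witnesses of a dense subgraph is used by Bhaskara et al. (2010).
- Spectral bounds for entrywise transforms of a covariance matrix are used by Deshpande and Montanari (2016).

The new observation is that one fixed family of groups encodes every block model with communities of polynomial size at a cost of the order of its entropy. Estimation at the optimal rate then needs no search over partitions.

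## 4. Computational Aspects

We work under two conditions.

**(A)** The eigenvalues of $\Sigma_0$ lie in $[\tau_1,\tau_2]$, for known constants $0<\tau_1<\tau_2$.

**(B)** $p\ge3$ and $n\ge\max\{6,(\log p)^2\}$.

Let $\mathcal M$ be the set of symmetric matrices with eigenvalues in $[1/\tau_2,1/\tau_1]$. Put $\kappa=\tau_2/\tau_1$ and $L=4\kappa^4$. The letters $c$ and $C$ denote positive constants that depend only on $\tau_1$ and $\tau_2$.

### 4.1. The Algorithm

Let $S$ be the average of $Y_iY_i^\top$ over the first $n_1=\lceil n/2\rceil$ observations, and let $S'$ be the average over the others. Given a price $\mathcal P$ and a budget $B$, Steps 1 to 5 produce one candidate.

**Step 1:** Set $\Theta_{(0)}=I/\tau_2$.

**Step 2:** Compute $T=\Theta_{(t)}-\tau_2^{-2}(S-\Theta_{(t)}^{-1})$.

**Step 3:** Find a feasible $\hat W$ whose value is within $1/n$ of

$$
\max\Big\{\sum_{a,b}W_{ab}T_{ab}^2:\ W\in\mathbb W,\ W_{ab}\le1,\ \mathcal P(W)\le LB\Big\}.
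$$

**Step 4:** Let $\Theta_{(t+1)}$ be the Frobenius projection of $(I+\hat W)\circ T$ on $\mathcal M$. It is obtained by clipping eigenvalues.

**Step 5:** Perform Steps 2 to 4 a total of $\lceil\kappa^2\log n\rceil$ times.

**Step 6:** Compute the candidates for $\mathcal P\in\{\mathcal P_r,\mathcal P_*\}$ and $B=2^ip$, $0\le i\le\lceil2\log_2p\rceil$. Return the candidate $\hat\Theta_r$ that minimizes $\operatorname{tr}(S'\Theta)-\log\det\Theta$.

For $\mathcal P_r$, Step 3 is a linear program with $O(rp^{2r})$ variables. For $\mathcal P_*$, it is a convex program in $(W,U,Q)$ with $O(p^2)$ variables, which the ellipsoid method solves to the required accuracy in polynomial time. The total running time is $p^{O(r)}$ times a polynomial in $n$.

### 4.2. Convergence of the Algorithm

Put $\Xi=S-\Sigma_0$. For either price, define a seminorm on real $p\times p$ matrices by

$$
\|M\|_{\mathcal P}^2=\sup\Big\{\sum_{a,b}W_{ab}M_{ab}^2:\ W\in\mathbb W,\ \mathcal P(W)\le1\Big\}.
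$$

The following deterministic result shows that the error falls geometrically to a level set by this seminorm of the noise.

**Proposition 1** *Assume (A). Let $\Theta^\circ$ be any symmetric matrix whose adjacency matrix $A^\circ$ satisfies $\mathcal P(A^\circ)\le B$. Then for all $t$,*

$$
\|\Theta_{(t)}-\Theta_0\|_F\le\Big(1-\frac1{2\kappa^2}\Big)^t\frac{\sqrt p}{\tau_1}+C\Big(\|\Theta^\circ-\Theta_0\|_F+\|I\circ\Xi\|_F+\sqrt B\,\|\Xi\|_{\mathcal P}+n^{-1/2}\Big).
$$

## 5. Theoretical Properties

Proposition 2 is our main result.

**Proposition 2** *Assume (A) and (B), and let $1\le r\le\lceil\log p\rceil$. For every partition of the nodes with $m\ge2$,*

$$
\mathbb E\|\hat\Theta_r-\Theta_0\|_F^2\le\frac Cn\Big[p+\min\Big\{\frac{\log p}{\log m}\,H+\frac{s\log p}{r},\ \ H+s\log\Big(1+\frac\nu m\Big)\Big\}\Big]. \tag{3}
$$

*More generally, for every symmetric $\Theta^\circ$ with adjacency matrix $A^\circ$,*

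$$
\mathbb E\|\hat\Theta_r-\Theta_0\|_F^2\le C\Big[\|\Theta^\circ-\Theta_0\|_F^2+\frac{p+\min\{\mathcal P_r(A^\circ),\mathcal P_*(A^\circ)\}}{n}\Big]. \tag{4}
$$

The constant does not depend on $r$, and the estimator does not depend on the partition. Since $H\ge s$, the bound (3) has the following consequences, with constants that also depend on $\alpha$ in the last two rows.

| Partition | $r$ | Time | Order of $n\times$ risk bound |
|---|---|---|---|
| one community | $1$ | polynomial | $p+s\log(ep^2/s)$ |
| $m\ge\sqrt{p\log p}+p/n$ | $1$ | polynomial | $p+H$ |
| $m\ge p^\alpha$ | any | $p^{O(r)}$ | $p+H+s\log p/r$ |
| $m\ge p^\alpha$ | $\lceil\log p\rceil$ | $p^{O(\log p)}$ | $p+H$ |

The first row applies to every graph, so our bound for $\Theta_0$ is never of larger order than (1).

As an example, take $K\asymp p^\beta$ equal communities with $0<\beta<1$. Let the edge density be $\pi_w$ within communities and $\pi_b$ between them. Then

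$$
H\asymp\frac{p^2}{K}\,\pi_w\log\frac e{\pi_w}+p^2\pi_b\log\frac e{\pi_b}.
$$

If $\pi_w$ is constant and $\pi_b\le1/(K\log K)$, then $H\asymp s\asymp p^2/K$. The risk is then $O(p^2/(nK))$, which is the number of free parameters divided by $n$. Both (1) and $s\log(ep^2/s)/n$ are larger by a factor of order $\log p$. The gain is the same if the dense blocks join different communities.

The bound also controls graph recovery. Suppose all edges have $|\Theta_{0,ab}|\ge\theta$, and threshold $\hat\Theta_r$ at $\theta/2$. Each misclassified pair contributes at least $\theta^2/2$ to the loss, so the expected number of such pairs is at most $2/\theta^2$ times the right side of (3). In the example this is $o(s)$ as soon as $n\theta^2\to\infty$.

We turn to optimality. Fix a partition with $m\ge2$. Fix integers $0\le s_{kl}\le N_{kl}$, where $N_{kl}=p_kp_l$ for $k\ne l$ and $N_{kk}=\binom{p_k}2$, and compute $s$ and $H$ from them. Let $\mathcal F$ consist of the matrices in $\mathcal M$ with at most $s_{kl}$ edges between $\mathcal C_k$ and $\mathcal C_l$ for all $k\le l$. Let $\bar{\mathcal F}$ be the union of the images of $\mathcal F$ under all permutations of the nodes. The communities are thus known in $\mathcal F$ and hidden in $\bar{\mathcal F}$. The largest entropy per node is

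$$
h=\max_k\frac1{p_k}\sum_ls_{kl}\log\frac{ep_kp_l}{s_{kl}}.
$$

Write $\mathcal R(\cdot)$ for the minimax risk in squared Frobenius norm.

**Proposition 3** *Under (B),*

$$
c\Big(\frac pn+\frac H{\max(n,h)}\Big)\le\mathcal R(\mathcal F)\le\mathcal R(\bar{\mathcal F})\le\frac Cn\Big[p+\min\Big\{\frac{\log p}{\log m}H,\ H+p\log K\Big\}\Big].
$$

*In particular, suppose that $m\ge p^\alpha$ for a fixed $\alpha>0$, or that $H\ge p\log K$. Then both risks are of order $(p+H)/n$ for $n\ge h$. If moreover $h=O(H/p)$, both are of order $\min\{p,(p+H)/n\}$ for all $n$ allowed by (B).*

The case $K=1$ shows that no bound using only $p$ and $s$ can improve on the order $\min\{p,(p+s\log(ep^2/s))/n\}$. The further gain in (3) is therefore due to the communities.

## 6. On the Recovery of the Community Labels

Sections 4 and 5 do not require the communities to be identifiable. For a joint statement of the form (1), we now take $K$ communities of known equal size $m\ge2$. Let $Z\in\{0,1\}^{p\times K}$ be the membership matrix, and put $P=ZZ^\top/m$ and $P^\perp=I-P$.

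Give each edge the weight $\Omega_{ab}=|\Theta_{0,ab}|$, with $\Omega_{aa}=0$. Split $\Omega=\Omega^w+\Omega^b$ into its parts within and between communities. Let $\lambda$ be the minimum over communities of the second smallest eigenvalue of the weighted Laplacian of that community. Let $\omega=\max_{a,l}\sum_{b\in\mathcal C_l}\Omega^b_{ab}$. The identifiability condition is

**(C)** $\ \gamma:=\big(\lambda-\|P^\perp\Omega^bP^\perp\|-2\omega\big)/m>0$.

Let $\hat\Omega$ be formed from $\hat\Theta_r$ in the same way as $\Omega$. Following the relaxation of Amini and Levina (2018), let $\hat X$ maximize $\langle\hat\Omega,X\rangle$, to within $1/n$, over

$$
\mathcal X=\Big\{X\succeq0:\ X\ge0,\ X_{aa}=1,\ \sum_bX_{ab}\le m\text{ for all }a\Big\}.
$$

**Proposition 4** *Assume (A) to (C), and let $R_n$ be the right side of (3) for any partition to which it applies. Then*

$$
\mathbb E\max\big(\|\hat\Theta_r-\Theta_0\|_F^2,\ \gamma^2\|\hat X-ZZ^\top\|_F^2\big)\le CR_n.
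$$

*Rounding the entries of $\hat X$ returns $ZZ^\top$ exactly, with probability at least $1-CR_n/\gamma^2$.*

Under the sample size condition for (1), the one-community partition already gives $R_n\to0$. If $\gamma$ is bounded away from zero, the labels are then recovered exactly with probability tending to one, and the second term in (1) is not needed.

Weak signals are covered as well. Suppose every weight within a community is at least $\theta$, and every node has total weight at most $m\theta/4$ to other communities. Then $\gamma\ge\theta/4$. If $R_n=O(pm/n)$, the relative error $\|\hat X-ZZ^\top\|_F^2/\|ZZ^\top\|_F^2$ has expectation $O(1/(n\theta^2))$.

## 7. Discussion

For communities of polynomial size, the cost of estimating the concentration matrix is the block entropy of its graph, and not knowing the communities costs only a constant factor.

The upper bound extends to overlapping communities, a direction proposed by Pircalabelu and Claeskens (2020). Assign each edge to one pair of communities that contains its ends, and compute $H$ from these counts. Lemma 2 below allows overlapping sets, so (3) holds with the same proof.

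Some questions remain open. The bounds in Proposition 3 need not match when $m=p^{o(1)}$ and $H=o(p\log K)$. We do not prove that superpolynomial time is needed to remove the term $s\log p/r$ when $m\ll\sqrt p$, although the hardness results of Kothari et al. (2023) for many planted cliques point that way. Finally, our results are theoretical. The procedure uses the bounds $\tau_1$ and $\tau_2$, its constants are not optimized, and we have not studied it numerically.

## 8. Appendix A

We use four standard facts.

**(F1)** For $\Theta,\Theta_0\in\mathcal M$ and $\Delta=\Theta-\Theta_0$, put $\mathcal D=\langle\Sigma_0,\Delta\rangle-\log\det\Theta+\log\det\Theta_0$. The Hessian of $-\log\det$ has eigenvalues in $[\tau_1^2,\tau_2^2]$ on $\mathcal M$, so

$$
\tau_1^2\|\Delta\|_F^2/2\le\mathcal D\le\tau_2^2\|\Delta\|_F^2/2.
$$

The Kullback–Leibler divergence between the two laws of the sample is $n\mathcal D/2$.

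**(F2)** Let $\Xi'$ be the error of an empirical covariance based on $n'$ observations, and let $\Delta$ be fixed and symmetric. Then $\mathbb E\langle\Xi',\Delta\rangle^2\le2\tau_2^2\|\Delta\|_F^2/n'$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), for $x>0$,

$$
\mathbb P\Big(|\langle\Xi',\Delta\rangle|>C\big\{\|\Delta\|_F\sqrt{x/n'}+\|\Delta\|x/n'\big\}\Big)\le2e^{-x}.
$$

**(F3)** For independent bounded random vectors $y_1,\dots,y_p$ in a separable Hilbert space,

$$
\mathbb E\Big\|\sum_ay_a\otimes y_a\Big\|\le2\Big\|\sum_a\mathbb E\,y_a\otimes y_a\Big\|+C\log p\ \mathbb E\max_a\|y_a\|^2.
$$

This follows by symmetrization and Cauchy–Schwarz from the inequality of Rudelson (1999),

$$
\mathbb E_\epsilon\Big\|\sum_a\epsilon_ay_a\otimes y_a\Big\|\le C\sqrt{\log p}\,\max_a\|y_a\|\,\Big\|\sum_ay_a\otimes y_a\Big\|^{1/2}.
$$

Here the $\epsilon_a$ are independent fair signs, and the inequality is applied in the span of the $y_a$.

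**(F4)** Let $D$ be symmetric with entries $\pm d_{ab}$, the signs being fair and independent for $a\le b$. Bandeira and van Handel (2016) show that

$$
\mathbb E\|D\|\le C\Big\{\max_a\Big(\sum_bd_{ab}^2\Big)^{1/2}+\max_{a,b}|d_{ab}|\sqrt{\log p}\Big\}.
$$

**Proof of Proposition 1.** Put $\Delta=\Theta_{(t)}-\Theta_0$. Since $\Sigma_0-\Theta_{(t)}^{-1}=\Theta_{(t)}^{-1}\Delta\Sigma_0$, we have

$$
T-\Theta^\circ=R-\tau_2^{-2}\Xi,\qquad R=\Delta-\tau_2^{-2}\Theta_{(t)}^{-1}\Delta\Sigma_0+\Theta_0-\Theta^\circ.
$$

The map $\Delta\mapsto\Theta_{(t)}^{-1}\Delta\Sigma_0$ has the symmetric matrix $\Sigma_0\otimes\Theta_{(t)}^{-1}$, whose eigenvalues lie in $[\tau_1^2,\tau_2^2]$. Hence

$$
\|R\|_F\le(1-\kappa^{-2})\|\Delta\|_F+\|\Theta^\circ-\Theta_0\|_F. \tag{5}
$$

Let $\bar W$ be the entrywise maximum of $A^\circ$ and $\hat W$, and put $\xi^2=\sum_{a,b}(I+\bar W)_{ab}(T-\Theta^\circ)_{ab}^2$. The entries of $I+\bar W$ lie in $[0,1]$, and $\mathcal P(\bar W)\le(L+1)B$. By Minkowski's inequality,

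$$
\xi\le\|R\|_F+\tau_2^{-2}\Big(\|I\circ\Xi\|_F+\sqrt{(L+1)B}\,\|\Xi\|_{\mathcal P}\Big). \tag{6}
$$

Let $\mathcal S$ be the support of $A^\circ$. Define $W'$ to be $1$ on $\mathcal S$ and $(1-1/L)\hat W$ elsewhere. Then $\mathcal P(W')\le B+(1-1/L)LB=LB$, so $W'$ is feasible in Step 3. Comparing its value with that of $\hat W$ gives

$$
\sum_{\mathcal S}(1-\hat W_{ab})T_{ab}^2\le\frac1L\sum_{\mathcal S^c}\hat W_{ab}T_{ab}^2+\frac1n\le\frac{\xi^2}L+\frac1n.
$$

The last step uses that $\hat W$ has zero diagonal and that $\Theta^\circ$ vanishes at the off-diagonal positions in $\mathcal S^c$. Now

$$
(I+\hat W)\circ T-\Theta^\circ=(I+\bar W)\circ(T-\Theta^\circ)-(A^\circ-A^\circ\circ\hat W)\circ T.
$$

Since $x^2\le x$ on $[0,1]$, the Frobenius norm of this matrix is at most $(1+L^{-1/2})\xi+n^{-1/2}$. Projection on the convex set $\mathcal M$ does not increase the distance to $\Theta_0$, so

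$$
\|\Theta_{(t+1)}-\Theta_0\|_F\le(1+L^{-1/2})\xi+n^{-1/2}+\|\Theta^\circ-\Theta_0\|_F.
$$

Insert (5) and (6). The coefficient of $\|\Delta\|_F$ is $(1+\kappa^{-2}/2)(1-\kappa^{-2})\le1-\kappa^{-2}/2$. Iterating from $\|\Theta_{(0)}-\Theta_0\|_F\le\sqrt p/\tau_1$ proves the claim. ■

Proposition 2 needs two lemmas. The first bounds the noise per unit of price. The second bounds the price of one block of edges.

**Lemma 1** *Under (A) and (B), $\mathbb E\|\Xi\|_{\mathcal P}^2\le C/n$ for $\mathcal P=\mathcal P_r$ and for $\mathcal P=\mathcal P_*$.*

**Proof.** *The group price.* If $W\le\sum_gx_gA_g$, then $\sum_{a,b}W_{ab}\Xi_{ab}^2\le\sum_gx_g\|A_g\circ\Xi\|_F^2$. Therefore

$$
\|\Xi\|_{\mathcal P_r}^2\le\max_g\frac{\|A_g\circ\Xi\|_F^2}{j_g\log p}.
$$

There are at most $p^{2j}$ groups of order $j$. The symmetric matrices supported on one of them form a space of dimension $j^2$. Its Frobenius unit sphere has a $1/2$-net of size at most $5^{j^2}\le p^{4j}$, because $j\le2\log p$. The norm $\|A_g\circ\Xi\|_F$ is at most twice the maximum of $\langle\Xi,\Delta\rangle$ over this net.

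Apply (F2) to each net point with $x=10yj\log p$, where $y\ge1$. By (B) we have $j\log p\le4n_1$, so $(\sqrt{x/n_1}+x/n_1)^2\le Cy^2j\log p/n$. A union bound gives

$$
\mathbb P\big(\|\Xi\|_{\mathcal P_r}^2>Cy^2/n\big)\le2\sum_{j\ge1}p^{6j-10yj}\le4e^{-4y}.
$$

Integrating over $y$ proves the claim for $\mathcal P_r$.

*The low-rank price: reduction to independent directions.* The seminorm $\|\cdot\|_{\mathcal P_*}$ is invariant under transposition and non-decreasing in the absolute values of the entries. Its square is convex.

Let $\mathbf Y$ be the $n_1\times p$ data matrix and let $\tilde{\mathbf Y}$ be an independent copy. The matrices $V_\pm=(\mathbf Y\pm\tilde{\mathbf Y})/\sqrt2$ are independent, each with independent $N(0,\Sigma_0)$ rows, and

$$
n_1\Xi=\mathbb E\big[V_+^\top V_-+V_-^\top V_+\mid\mathbf Y\big].
$$

Add to $V_+$ and $V_-$ independent matrices with $N(0,\tau_2I-\Sigma_0)$ rows. The results are $\sqrt{\tau_2}\,G_+$ and $\sqrt{\tau_2}\,G_-$, where $G_\pm$ are independent standard Gaussian matrices, and $V_+^\top V_-=\tau_2\mathbb E[G_+^\top G_-\mid V_+,V_-]$. Two applications of Jensen's inequality give

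$$
\mathbb E\|\Xi\|_{\mathcal P_*}^2\le4\tau_2^2n_1^{-2}\,\mathbb E\|G_+^\top G_-\|_{\mathcal P_*}^2.
$$

Let $u_a$ and $v_b$ be the normalized columns of $G_+$ and $G_-$. They are independent, uniform on the unit sphere of $\mathbb R^{n_1}$, and independent of the column lengths. In each matrix the largest squared column length has expectation at most $C(n_1+\log p)\le Cn_1$. With $M_{ab}=\sqrt{n_1}\,u_a^\top v_b$ we obtain

$$
\mathbb E\|\Xi\|_{\mathcal P_*}^2\le\frac Cn\,\mathbb E\|M\|_{\mathcal P_*}^2. \tag{7}
$$

*Reduction to a spectral norm.* We have

$$
\mathbb EM_{ab}^{2i}=\frac{n_1^i\,(2i-1)!!}{n_1(n_1+2)\cdots(n_1+2i-2)}\le(2i-1)!!,
$$

so $\mathbb E\exp(M_{ab}^2/4)\le\sqrt2$. Put $\mu=\mathbb E\exp(M_{ab}^2/16)\le2$ and

$$
f(u,v)=\exp\{n_1(u^\top v)^2/16\}-\mu,\qquad F_{ab}=f(u_a,v_b).
$$

Then $\mathbb EF_{ab}^2\le2$ and $\mathbb EF_{ab}^4\le C$.

Let $(U,Q)$ be feasible in (2) with finite value. Apply Young's inequality $xy\le x\log(x/q)-x+qe^y$ with $x=U_{ab}$, $q=Q_{ab}$ and $y=M_{ab}^2/16$. Since $W\le U$ and $\mu Q\le2U$,

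$$
\frac1{16}\sum_{a,b}W_{ab}M_{ab}^2\le\sum_{a,b}U_{ab}\log\frac{eU_{ab}}{Q_{ab}}+\langle Q,F\rangle.
$$

As $\langle Q,F\rangle\le\|Q\|_*\|F\|$, this gives $\|M\|_{\mathcal P_*}^2\le16(1+\|F\|/\nu)$. By (7) it remains to prove $\mathbb E\|F\|\le C\nu$.

*The spectral norm.* Let $\mathcal T$ be the integral operator with kernel $f$ on $L^2$ of the uniform probability measure on the sphere. By the Funk–Hecke formula, $\mathcal T$ acts as a scalar on the spherical harmonics of each degree. The scalar is zero in degree $0$ because $f$ is centered, and in odd degrees because $f$ is even in $u^\top v$. The harmonics of each degree at least $2$ span a space of dimension at least $(n_1+2)(n_1-1)/2\ge n_1^2/2$. The squared Hilbert–Schmidt norm of $\mathcal T$ is at most $2$, so $\|\mathcal T\|^2\le4/n_1^2$.

The functions $f_a=f(u_a,\cdot)$ are independent, with $\|f_a\|^2\le2$ and $\mathbb Ef_a\otimes f_a=\mathcal T^2$. Their Gram matrix $\Gamma$ has the same norm as $\sum_af_a\otimes f_a$. Thus (F3) gives $\mathbb E\|\Gamma\|\le8p/n_1^2+C\log p$.

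Given $u_1,\dots,u_p$, the columns $F_{\cdot b}$ are independent with second moment matrix $\Gamma$. Applying (F3) conditionally,

$$
\mathbb E\|F\|^2\le2p\,\mathbb E\|\Gamma\|+C\log p\ \mathbb E\max_b\|F_{\cdot b}\|^2.
$$

By rotation invariance, the entries of one column are unconditionally independent. Hence $\|F_{\cdot b}\|^2$ has mean at most $2p$ and variance at most $Cp$, and

$$
\mathbb E\max_b\|F_{\cdot b}\|^2\le2p+(p\cdot Cp)^{1/2}\le Cp.
$$

We conclude that $\mathbb E\|F\|^2\le C(p^2/n^2+p\log p)\le C\nu^2$. ■

**Lemma 2** *Let $\mathcal I$ and $\mathcal J$ be sets of at least $m\ge2$ nodes, not necessarily disjoint, and put $N=|\mathcal I||\mathcal J|$. Let $A$ be the adjacency matrix of $s'\ge1$ edges, each with one end in $\mathcal I$ and the other in $\mathcal J$. Put $H'=s'\log(eN/s')$. Then*

$$
\text{(i)}\ \ \mathcal P_r(A)\le10\,\frac{\log p}{\log m}H'+\frac{s'\log p}r,\qquad\text{(ii)}\ \ \mathcal P_*(A)\le4H'+4s'\log\Big(1+\frac\nu m\Big).
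$$

**Proof.** Orient each edge once, from $\mathcal I$ to $\mathcal J$. This gives a $0/1$ matrix $A'$ supported on $\mathcal I\times\mathcal J$, with $s'$ ones and $A=A'+A'^\top$.

(i) The diagonal of $A'$ is zero. Any $j\times j$ submatrix of ones therefore has disjoint row and column sets, and is a group of order $j$.

We claim that a $0/1$ matrix on $\mathcal I\times\mathcal J$ with $\pi N$ ones contains such a submatrix whenever $(4/\pi)^{2j}\le m$. This condition gives

$$
m(\pi/4)^{j+1}\ge4^{j-1}\ge j,
$$

and in particular $j\le\pi|\mathcal I|/4$. At least $\pi|\mathcal J|/2$ columns contain $\pi|\mathcal I|/2$ or more ones. Choose $j$ distinct rows uniformly at random. Each such column has ones in all chosen rows with probability at least $\{(\pi|\mathcal I|/2-j)/|\mathcal I|\}^j\ge(\pi/4)^j$. The expected number of columns with ones in all chosen rows is thus at least $m(\pi/4)^{j+1}\ge j$, which proves the claim.

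Now remove groups from $A'$ until no ones remain. When the current density is $\pi>0$, remove a group of order

$$
j=\max\Big\{1,\ \min\Big(r,\Big\lfloor\frac{\log m}{2\log(4/\pi)}\Big\rfloor\Big)\Big\}.
$$

Such a group exists by the claim if $j\ge2$, and trivially if $j=1$. Charge $1/j$ to each of its $j^2$ edges, so that the total charge is the sum of the orders. Since $\max(1,\lfloor x\rfloor)\ge x/2$,

$$
\frac1j\le\frac1r+\frac{4\log(4/\pi)}{\log m}.
$$

Number the edges in reverse order of removal. When edge $i$ was removed, the density was at least $i/N$. Using $s'!\ge(s'/e)^{s'}$, the total charge is at most

$$
\frac{s'}r+\frac4{\log m}\sum_{i=1}^{s'}\log\frac{4N}i\le\frac{s'}r+\frac{4s'\log(4eN/s')}{\log m}\le\frac{s'}r+\frac{10H'}{\log m}.
$$

Taking $x_g=1$ for the removed groups proves (i).

(ii) Put $q=s'/(N+\nu\sqrt N)\le1$. Let $Q'$ equal $q$ on $\mathcal I\times\mathcal J$ and $0$ elsewhere, and let $U'$ be the entrywise maximum of $A'$ and $Q'$. The objective in (2) at $(U',Q')$ is

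$$
s'\log(e/q)+(N-s')q+\nu q\sqrt N\le2s'\log(e/q).
$$

The pair $(U'+U'^\top,Q'+Q'^\top)$ is feasible for $A$, and by subadditivity its value is at most $4s'\log(e/q)$. Finally, $\sqrt N\ge m$ gives $e/q\le(eN/s')(1+\nu/m)$. ■

**Proof of Proposition 2.** Fix $\Theta^\circ$ and one of the two prices $\mathcal P$. We have $\mathcal P(A^\circ)\le p^3$, as is seen by using single edges for $\mathcal P_r$ and the all-ones matrices $U=Q$ for $\mathcal P_*$. The grid in Step 6 therefore contains a non-random $B$ with

$$
\mathcal P(A^\circ)\le B\le p+2\mathcal P(A^\circ).
$$

Let $\Delta_1$ be the error of the corresponding candidate. After $\lceil\kappa^2\log n\rceil$ iterations, the first term in Proposition 1 is at most $\sqrt{p/n}/\tau_1$. Also $\mathbb E\|I\circ\Xi\|_F^2\le Cp/n$. Proposition 1 and Lemma 1 give

$$
\mathbb E\|\Delta_1\|_F^2\le C\Big[\|\Theta^\circ-\Theta_0\|_F^2+\frac{p+\mathcal P(A^\circ)}n\Big].
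$$

There are at most $4p$ candidates. They lie in $\mathcal M$ and are independent of $S'$. Let $\eta$ be the maximum of $|\langle S'-\Sigma_0,\Delta\rangle|/\|\Delta\|_F$ over their errors $\Delta$, with $0/0=0$. Bounding the maximum of the squares by their sum, (F2) gives $\mathbb E\eta^2\le Cp/n$.

Put $\hat\Delta=\hat\Theta_r-\Theta_0$. The choice in Step 6 and (F1) imply

$$
\frac{\tau_1^2}2\|\hat\Delta\|_F^2\le\frac{\tau_2^2}2\|\Delta_1\|_F^2+\eta\big(\|\hat\Delta\|_F+\|\Delta_1\|_F\big).
$$

Hence $\|\hat\Delta\|_F^2\le C(\|\Delta_1\|_F^2+\eta^2)$, which proves (4).

For (3), take $\Theta^\circ=\Theta_0$. Apply Lemma 2 with $(\mathcal I,\mathcal J)=(\mathcal C_k,\mathcal C_l)$ for each $k\le l$ with $s_{kl}\ge1$, and add the bounds by subadditivity. ■

**Proof of Proposition 3.** *Lower bound: construction.* Put $\bar n=\max(n,h)$. For each $k\le l$ with $s_{kl}\ge1$, put $w_{kl}=\lfloor N_{kl}/s_{kl}\rfloor$. Among the $N_{kl}$ node pairs of this block, choose $s_{kl}$ disjoint *cells* of $w_{kl}$ pairs each. Since $N_{kl}\ge p_kp_l/4$,

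$$
w_{kl}\ge\frac{p_kp_l}{8s_{kl}},\qquad\frac15\log\frac{ep_kp_l}{s_{kl}}\le\log(2w_{kl})\le\log\frac{ep_kp_l}{s_{kl}}. \tag{8}
$$

Let $\delta>0$ be a small constant and put $\epsilon_{kl}^2=\delta^2\log(2w_{kl})/\bar n$. By (B), $\epsilon_{kl}^2\le\epsilon_*^2:=3\delta^2/\log p$.

Independently in each cell $i$, choose a uniform pair and a uniform sign. Let $D_i$ be the symmetric matrix with the value $\pm\epsilon_{kl}$ at the chosen pair and zeros elsewhere. Put $D=\sum_iD_i$.

*Lower bound: the eigenvalue constraint.* For $a\in\mathcal C_k$, the variable $\chi_a=\sum_bD_{ab}^2$ is a sum over cells of independent variables in $[0,\epsilon_*^2]$. By (8),

$$
\mathbb E\chi_a\le\sum_{l:\,s_{kl}\ge1}\frac{p_l\epsilon_{kl}^2}{w_{kl}}\le\frac{8\delta^2h}{\bar n}\le8\delta^2.
$$

The bound $\mathbb E\exp(\chi_a/\epsilon_*^2)\le\exp\{(e-1)\mathbb E\chi_a/\epsilon_*^2\}$ yields

$$
\mathbb E\max_a\chi_a\le\epsilon_*^2\log p+8(e-1)\delta^2\le17\delta^2.
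$$

Applying (F4) conditionally on the chosen pairs gives $\mathbb E\|D\|\le C\delta$. Hence also $\mathbb E\|D-D_i\|\le C\delta$ for every $i$.

Let $\theta_0$ and $\rho$ be the midpoint and half-length of $[1/\tau_2,1/\tau_1]$. Take $\delta$ so small that $\epsilon_*\le\rho/2$, that $2\tau_2^2\delta^2\le1/8$, and that each event $\mathcal E_i=\{\|D-D_i\|\le\rho/2\}$ has probability at least $1/2$. The event $\mathcal E_i$ is independent of $D_i$. On it, $\theta_0I+D\in\mathcal F$ for all $2w_{kl}$ values of $D_i$.

*Lower bound: the error in one cell.* Draw the data with concentration matrix $\theta_0I+D$ whenever this matrix is in $\mathcal F$. For any estimator, let $\operatorname{err}_i$ be its squared error on the entries of cell $i$, counting both orders of each pair. The cells are disjoint, so the maximal risk over $\mathcal F$ is at least $\sum_i\mathbb E[\mathbf 1_{\mathcal E_i}\operatorname{err}_i]$.

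Condition on the other cells, with $\mathcal E_i$ holding. The $2w_{kl}$ values of $D_i$ are equally likely, and their pairwise squared distances lie in $[4\epsilon_{kl}^2,8\epsilon_{kl}^2]$. By (F1) their pairwise divergences are at most $2n\tau_2^2\epsilon_{kl}^2\le\log(2w_{kl})/8$.

Every rule for identifying $D_i$ therefore errs with probability at least $1/4$. This follows from Fano's inequality if $w_{kl}\ge2$ and from Pinsker's inequality if $w_{kl}=1$. When the rule that picks the value nearest to the estimate errs, we have $\operatorname{err}_i\ge\epsilon_{kl}^2$. By (8),

$$
\mathcal R(\mathcal F)\ge\frac18\sum_{k\le l}s_{kl}\epsilon_{kl}^2\ge\frac{cH}{\bar n}.
$$

The same two-point argument, applied to a diagonal $D$ with independent entries $\pm\delta/\sqrt n$, gives $\mathcal R(\mathcal F)\ge cp/n$. Averaging the two bounds proves the lower bound.

*Upper bounds.* The function $x\log(eN/x)$ increases on $[0,N]$. The first term in the minimum thus follows from (3) with $r=\lceil\log p\rceil$.

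For the second term, put $d=p+H+p\log K$. Let $\Delta$ be the error of a minimizer of $\operatorname{tr}(S\Theta)-\log\det\Theta$ over the compact set $\bar{\mathcal F}$. At most $K^pe^H\le e^d$ graphs occur in $\bar{\mathcal F}$. Hence $\Delta$ lies in one of at most $e^d$ non-random subspaces, each of dimension at most $p+2s\le2d$.

Equip these subspaces with the norm $\|M\|_\diamond=\sqrt{d/n}\,\|M\|_F+(d/n)\|M\|$. Let $\eta$ be the supremum of $|\langle\Xi,M\rangle|$ over their unit spheres. The spheres have $1/2$-nets of total size at most $e^d5^{2d}\le e^{5d}$. Then (F2) with $x=yd$ gives $\mathbb P(\eta>Cy)\le2e^{(5-y)d}$ for $y\ge6$, so $\mathbb E\eta^2\le C$. By (F1) and $\|\Delta\|\le1/\tau_1$,

$$
\frac{\tau_1^2}2\|\Delta\|_F^2\le|\langle\Xi,\Delta\rangle|\le\eta\Big(\sqrt{d/n}\,\|\Delta\|_F+\frac d{n\tau_1}\Big).
$$

Thus $\|\Delta\|_F^2\le C(\eta^2+\eta)d/n$, and taking expectations gives the bound.

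The final assertions follow from these bounds and from the fact that $\mathcal M$ has squared Frobenius diameter at most $p/\tau_1^2$. ■

**Proof of Proposition 4.** Put $X_0=ZZ^\top$ and take $X\in\mathcal X$. Let $z$ be the sum of $1-X_{ab}$ over ordered pairs in the same community. The row constraints show that the sum of $X_{ab}$ over all other pairs is at most $z$. Since $0\le X_{ab}\le1$,

$$
\|X-X_0\|_F^2\le2z,\qquad\operatorname{tr}(P^\perp X)=z/m.
$$

The Laplacian $\Lambda$ of $\Omega^w$ satisfies $\Lambda\succeq\lambda P^\perp$. Because $X_{aa}=1$ and $X\succeq0$,

$$
\langle\Omega^w,X_0-X\rangle=\langle\Lambda,X\rangle\ge\lambda z/m.
$$

For the edges between communities, write $X=P^\perp XP^\perp+PX+XP-PXP$. The terms are bounded as follows.

- Since $P^\perp XP^\perp\succeq0$, we have $\langle\Omega^b,P^\perp XP^\perp\rangle\le\|P^\perp\Omega^bP^\perp\|z/m$.
- The matrix $\Omega^bP$ vanishes within communities and has entries at most $\omega/m$. So $\langle\Omega^b,PX\rangle=\langle\Omega^b,XP\rangle=\langle\Omega^bP,X\rangle\le\omega z/m$.
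- All entries of $\Omega^b$ and $PXP$ are non-negative, so $\langle\Omega^b,PXP\rangle\ge0$.

As $\langle\Omega^b,X_0\rangle=0$, these bounds give

$$
\langle\Omega,X_0-X\rangle\ge\gamma z\ge\frac\gamma2\|X-X_0\|_F^2.
$$

Now take $X=\hat X$. We have $\langle\hat\Omega,X_0-\hat X\rangle\le1/n$ and $\|\hat\Omega-\Omega\|_F\le\|\hat\Theta_r-\Theta_0\|_F$. Therefore

$$
\frac\gamma2\|\hat X-X_0\|_F^2\le\|\hat\Theta_r-\Theta_0\|_F\|\hat X-X_0\|_F+\frac1n,
$$

which implies $\gamma^2\|\hat X-X_0\|_F^2\le4\|\hat\Theta_r-\Theta_0\|_F^2+4\gamma/n$.

All weights are at most $1/\tau_1$, so $\lambda\le m/\tau_1$ and $\gamma\le1/\tau_1$. The first claim now follows from Proposition 2. Rounding can fail only if $\|\hat X-X_0\|_F\ge1/2$, so the second claim follows from Markov's inequality. ■
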